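\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\wdt}{\widetilde}

\begin{document}

\title{Monotonicity and Reversals of Optimal Reinsurance under Regime Switching and Singular Dividend Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when an insurer that maximizes discounted dividends in a regime-switching diffusion model should retain more risk as its surplus grows. There are finitely many regimes, each profitable and with coefficients independent of the surplus. The treaties include proportional and excess-of-loss reinsurance, cheap or not. The optimal retention is governed by the absolute risk aversion of the value function. We prove that this risk aversion is nonincreasing in the surplus in every regime if and only if an option to suspend the business is worthless, and that the slopes of the value function at zero decide the matter. The condition holds whenever the regimes have the same maximal adjustment coefficient. If they do not and the switching is irreducible, it fails for all small discount rates, although the value function stays concave. Two regimes allow at most one reversal, and three allow arbitrarily many. With enough regimes, the retention near ruin can approximate any continuous function after an affine rescaling of the axes. The proofs use a Markov chain approximation, whose barriers and risk aversions are shown to converge.

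\vskip 0.2in
\noindent{\bf Key Words.} Singular control, dividend policy, reinsurance, regime switching, decreasing absolute risk aversion, Markov chain approximation.
\end{abstract}

\section{Introduction}

The dividend problem of \citet{deF} becomes a mixed regular-singular control problem once the insurer can buy reinsurance. For diffusion models with constant coefficients, it was solved by \citet{HT} and \citet{TZ} for proportional treaties and by \citet{AHT} for excess-of-loss treaties. All these solutions follow one rule: dividends are paid above a barrier, and below the barrier a richer insurer retains more risk. \citet{GXZ} established the same rule for a finite horizon and unrestricted treaties.

Less is known when the business environment follows a Markov chain. Without reinsurance, \citet{SC} and \citet{JP} obtained optimal barriers that depend on the regime. With reinsurance, \citet{WYW} characterized the value function of a compound Poisson model as a viscosity solution, and \citet{EFS} studied the minimization of capital injections. \citet{WXY} recently treated regimes that are triggered by the surplus itself.

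The starting point of this work is \citet{JYZ}. They formulated the regime-switching diffusion problem with reinsurance and singular dividends, and approximated its value function, assumed continuous, by that of a controlled Markov chain. In their two-regime computations with cheap reinsurance, the value function is concave, dividends follow barriers, and the retention rises with the surplus. They gave no proof of these observations. We know of no earlier result that says when the one-regime rule survives Markov switching.

We answer this question for finitely many profitable regimes whose coefficients do not depend on the surplus; the precise assumptions are (A1) and (A2) below. Let $V_i$ be the value function in regime $i$, $Q$ the generator of the chain, and $r$ the discount rate. The retained risk is a decreasing function of the risk aversion $R_i=-V_i''/V_i'$. Let $\kappa_i$ be the largest adjustment (Lundberg) coefficient attainable in regime $i$ alone. It is infinite for cheap reinsurance. Our results are as follows.
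\begin{itemize}
\item All $R_i$ are nonincreasing if and only if $(rI-Q)V\ge0$. This says that the insurer would never want to suspend its business and wait for a better regime. It is enough to check the inequality to first order at zero surplus (Theorem \ref{thm:main}).
\item If the $\kappa_i$ are equal, this holds for every $Q$ and $r$. If they are not equal and $Q$ is irreducible, it fails for all small $r$, and the rise in risk aversion does not vanish as $r\to0$ (Theorem \ref{thm:kappa}).
\item With two communicating regimes, one $R_i$ is monotone and the other turns at most once (Theorem \ref{thm:two}). With three regimes, the retention can turn arbitrarily often. With many regimes, it can approximate any continuous shape in a thin layer near ruin, after rescaling (Theorem \ref{thm:many}).
\end{itemize}
Thus the rule holds whenever reinsurance is cheap in all regimes, or only the claim rate is modulated. It typically fails when a non-cheap reinsurance price moves with the regime and discounting is slow. An insurer may then buy \emph{more} reinsurance as it moves away from ruin. This is not gambling on a convex payoff, since $V$ is concave. Along the way we prove that $V$ is twice continuously differentiable, that barriers are optimal, and that the policies computed by the Markov chain converge (Theorem \ref{thm:conv}).

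Several ideas come from elsewhere. Decreasing risk aversion means that $V_i'$ is log-convex, and its preservation under sums goes back to \citet{Pratt}. Its preservation by dynamic optimization in complete markets was studied by \citet{Borell}, \citet{Xia} and \citet{KZ}. Comparing a solution with its convex envelope is the method of \citet{ALL}. The new step here is to sum the equation for the marginal value over each interval on which it exceeds its log-convex envelope. The coupling between regimes then has a favorable sign, and the only obstruction sits at the ruin boundary.

Section \ref{sec:form} sets up the model. Section \ref{sec:alg} proves the shape properties of the approximating chain, and Section \ref{sec:conv} passes to the limit. Section \ref{sec:shape} contains the main theorems. Examples and remarks follow in Sections \ref{sec:exm} and \ref{sec:rmk}, and one proof is placed in the appendix.

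\section{Formulation}\label{sec:form}

Let $\alpha(\cdot)$ be a Markov chain on $\M=\{1,\dots,m\}$ with generator $Q=(q_{ij})$, and put $q_i=-q_{ii}$. Let $W(\cdot)$ be an independent Brownian motion. In regime $i$ the insurer chooses a treaty $u$ from a compact metric space $U_i$. The surplus follows
\begin{equation}\label{state}
dX(t)=b_{\alpha(t)}(u(t))\,dt+\sigma_{\alpha(t)}(u(t))\,dW(t)-dZ(t),\qquad X(0^-)=x,\ \ \alpha(0)=i,
\end{equation}
where $b_i$ and $\sigma_i$ are continuous. We write $a_i=\sigma_i^2/2$.

We use the weak formulation. A strategy consists of a filtration for which $W$ and $\alpha$ retain their Brownian and Markov properties, a progressively measurable $u(\cdot)$, and an adapted nondecreasing c\`adl\`ag $Z(\cdot)$ with $Z(0^-)=0$ and $\Delta Z(t)\le X(t^-)$. Ruin occurs at $\tau=\inf\{t\ge0:X(t)\le0\}$. Let $Z^c$ be the continuous part of $Z$.

Fix $r>0$ and the marginal yield $c(x)=e^{-\lambda x}$, where $\lambda\ge0$. The value function is
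\begin{equation}\label{value}
V_i(x)=\sup E\Big[\int_0^\tau e^{-rt}c(X(t))\,dZ^c(t)+\sum_{0\le t\le\tau}e^{-rt}\int_{X(t)}^{X(t^-)}c(y)\,dy\Big].
\end{equation}
The case $\lambda=0$ is the classical dividend problem. The cases $\lambda=0$ and $\lambda=1$ are those computed in \citet{JYZ}. A lump sum is valued as a succession of small payments, as in \citet{DZ}; this is also how the approximating chain values it.

The treaties enter only through the convex nonincreasing functions
\begin{equation}\label{phi}
\ph_i(R)=\max_{u\in U_i}\{b_i(u)-a_i(u)R\},\qquad R\ge0.
\end{equation}
The following conditions are in force throughout, for every $i\in\M$.
\begin{itemize}
\item[(A1)] $\ph_i(\lambda)>0$, and $K:=\max_j\sup_{R>0}R\ph_j(R)<\infty$.
\item[(A2)] Either $\ph_i(\infty)=-\infty$, or $\ph_i(\infty)=-\delta_i$ is finite and $\inf_{R\ge0}(1+R)(\ph_i(R)+\delta_i)>0$.
\end{itemize}
Condition (A1) says that each regime is profitable and that Sharpe ratios are bounded. It forces $\delta_i\ge0$. Condition (A2) says that either some risk cannot be ceded, or risk can be scaled down gradually.

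By (A2) and convexity, $\ph_i$ is strictly decreasing, and its inverse is locally Lipschitz. A maximizer $u$ in \eqref{phi} satisfies
\begin{equation}\label{nondeg}
a_i(u)\ge\ph_i(R)-\ph_i(R+1)>0 .
\end{equation}
Comparing maximizers at two values of $R$ shows that the retained variance $2a_i(u)$ is nonincreasing in $R$. Define
\[
\kappa_i=\sup\{R:\ph_i(R)>0\}=\sup\{b_i(u)/a_i(u):a_i(u)>0\}\in(\lambda,\infty].
\]
This is the maximal adjustment coefficient of regime $i$. It is infinite exactly when $\ph_i(\infty)=0$.

\begin{exm}\label{exm:std}
In regime $i$, let claims $Y_i\ge0$ with $0<E[Y_i^2]<\infty$ arrive at rate $\beta_i$. Let the safety loadings of the reinsurer and the insurer be $\theta_i\ge\eta_i>0$. If $Y_i^u$ is the retained part of a claim, then
\[
b_i(u)=\beta_i\big(\theta_iE[Y_i^u]-(\theta_i-\eta_i)E[Y_i]\big),\qquad \sigma_i^2(u)=\beta_iE[(Y_i^u)^2],\qquad u\in[0,\bar u_i].
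\]
For proportional reinsurance, $Y_i^u=uY_i$ and $\bar u_i=1$; put $\gamma_i=\theta_iE[Y_i]/E[Y_i^2]$. For excess-of-loss reinsurance, $Y_i^u=Y_i\wedge u$ and $0<\bar u_i\le\operatorname{ess\,sup}Y_i$, with $\bar u_i=\infty$ allowed; put $\gamma_i=\theta_i$. In both cases the unique maximizer in \eqref{phi} is
\begin{equation}\label{ustar}
u=\min\{\bar u_i,\ \gamma_i/R\}.
\end{equation}
Here $\delta_i=\beta_i(\theta_i-\eta_i)E[Y_i]$, and $R(\ph_i(R)+\delta_i)$ has a finite positive limit as $R\to\infty$. So (A1) and (A2) hold as soon as $\ph_i(\lambda)>0$. For cheap reinsurance ($\theta_i=\eta_i$) this is automatic and $\kappa_i=\infty$. In all cases $\kappa_i$ does not depend on $\beta_i$.
\end{exm}

Put $A=rI-Q$. The matrix $A^{-1}$ is nonnegative and has row sums $1/r$. With $R_i=-V_i''/V_i'$, the system of quasi-variational inequalities for \eqref{value} reads
\begin{equation}\label{qvi}
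\max\big\{V_i'\,\ph_i(R_i)-(AV)_i,\ c-V_i'\big\}=0\quad\text{on }(0,\infty),\qquad V_i(0)=0.
\end{equation}

\section{Numerical Algorithm}\label{sec:alg}

Let $h>0$, $B=Nh$ and $c_k=c(kh)$. We use the chain of \citet{JYZ}, which is of the type developed in \citet{KD}. We write its dynamic programming equation in finite difference form and count the forced step from $B+h$ to $B$ as a dividend. The value $v_i(k)$ at the state $(kh,i)$ satisfies $v_i(0)=0$, $v_i(N+1)=v_i(N)+hc_{N+1}$, and, for $1\le k\le N$,
\begin{equation}\label{dp}
\begin{split}
v_i(k)=\max\Big\{&\max_{u\in U_i}\frac{(a_i+hb_i^+)v_i(k+1)+(a_i+hb_i^-)v_i(k-1)+h^2\sum_{j\ne i}q_{ij}v_j(k)}{2a_i+h|b_i|+h^2(r+q_i)},\\
&\ v_i(k-1)+hc_k\Big\}.
\end{split}
\end{equation}
Set $w_i(k)=(v_i(k)-v_i(k-1))/h$ and $F=Av$. Then $F(0)=0$ and $F(k)-F(k-1)=h(Aw)(k)$. Equation \eqref{dp} is equivalent to
\begin{equation}\label{dqvi}
\max\big\{H_i(w_i(k),w_i(k+1))-F_i(k),\ c_k-w_i(k)\big\}=0,
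\end{equation}
where
\[
H_i(p,p')=\max_{u\in U_i}\{b_i^+p'-b_i^-p-a_i(p-p')/h\}.
\]
The function $H_i$ is positively homogeneous, nonincreasing in $p$, and nondecreasing in $p'$. For $p\ge p'>0$ and $R=(p-p')/(hp')$,
\begin{equation}\label{Hphi}
H_i(p,p')=p'\ph_i^h(R),\qquad \ph_i^h(R):=\max_{u\in U_i}\{b_i-(a_i+hb_i^-)R\}\le\ph_i(R).
\end{equation}
Note that $\ph_i^h\to\ph_i$ locally uniformly. Put $\lambda_h=(e^{\lambda h}-1)/h$. From now on, $h$ is so small that $\ph_i^h(\lambda_h)>0$ for all $i$.

\begin{lem}\label{lem:exist}
Equation \eqref{dp} has a unique solution. There is a $\nu\in(0,1/2]$, independent of $h$ and $B$, such that $0\le v_i(k)\le\bar V(kh)$, where $\bar V(x)=x+x^\nu/\nu$.
\end{lem}

\begin{proof}
Choose $\nu\le1/2$ with $32K\nu\le r$ and $2\nu\max_i\ph_i(0)\le r$. Let $p$ and $p'$ be the backward and forward difference quotients of $\bar V$ at $x=kh$, where $k\ge1$. Then
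\[
1\le p'\le1+x^{\nu-1},\qquad p-p'\ge h(1-\nu)(x+h)^{\nu-2}\ge hx^{\nu-2}/8 .
\]
By \eqref{Hphi} and (A1), $H_i(p,p')\le Khp'^2/(p-p')\le32Kx^\nu$ for $x\le1$, and $H_i(p,p')\le2\ph_i(0)$ for $x\ge1$. Both bounds are at most $r\bar V(x)$, so $\bar V$ is a supersolution. The right side of \eqref{dp} is monotone and continuous in $v$. Hence value iteration from $0$ increases to a solution below $\bar V$.

Suppose that $v$ and $\hat v$ are solutions with $\max(v-\hat v)>0$. Take a maximizer $(k,i)$ with the smallest $k$. Then $w_i(k)>\hat w_i(k)\ge c_k$, so $k\le N$, and $w_i(k+1)\le\hat w_i(k+1)$. Now \eqref{dqvi} gives $(Av)_i(k)\le(A\hat v)_i(k)$. This is impossible at a positive maximum of $v-\hat v$.
\end{proof}

We shall compare $w_i$ with geometric sequences $g(k)=g(0)s^k>0$. Put $\vartheta=H_i(1,s)$. For $1\le k\le N$, \eqref{dqvi} and the monotonicity of $H_i$ give
\begin{align}
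F_i(k)&\ge\vartheta g(k)&&\text{if } w_i(k)\le g(k),\ w_i(k+1)\ge g(k+1);\label{up}\\
F_i(k)&\le\vartheta g(k)&&\text{if } w_i(k)\ge g(k),\ w_i(k+1)\le g(k+1),\ w_i(k)>c_k.\label{down}
\end{align}
Given $\wdt w\le w$, a \emph{gap} of regime $i$ is a maximal interval of integers on which $\wdt w_i<w_i$.

\begin{lem}\label{lem:gap}
Suppose that, for every $i$, the sum of $h(A(w-\wdt w))_i(k)$ over all $k$ in the gaps of regime $i$ is at most $\e$. Then $h\sum_k(w_i(k)-\wdt w_i(k))\le\e/r$ for every $i$.
\end{lem}

\begin{proof}
Outside the gaps of regime $i$ we have $(A(w-\wdt w))_i=-\sum_{j\ne i}q_{ij}(w_j-\wdt w_j)\le0$. Hence the vector $D=h\sum_k(w-\wdt w)(k)$ satisfies $(AD)_i\le\e$ for all $i$. Apply $A^{-1}$.
\end{proof}

\begin{prop}\label{prop:bar}
The ratio $y_i(k)=w_i(k)/c_k$ is nonincreasing in $k$. In particular, $w_i(k)=c_k$ if and only if $kh\ge d_i^h$, where $d_i^h=h\min\{k:w_i(k)=c_k\}$.
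\end{prop}

\begin{proof}
Let $\wdt w_i(k)=c_k\min_{l\le k}y_i(l)$. Since $y_i\ge1=y_i(N+1)$, a gap of regime $i$ has the form $I=\{k_1+1,\dots,k_2-1\}$ with $1\le k_1$ and $k_2\le N+1$. Put $\bar y=y_i(k_1)$ and $g(k)=\bar yc_k$. Then $\wdt w_i=g$ on $I$, and $\vartheta=e^{-\lambda h}\ph_i^h(\lambda_h)>0$. Let $k_0\le k_1$ be the first index at which $y_i=\bar y$.

Inequality \eqref{up} applies at $k_0$ and $k_1$, and \eqref{down} applies at $k_2-1$. The conclusion of \eqref{down} also holds at $k_0-1$. For $k_0>1$ this is because $y_i(k_0-1)>\bar y\ge1$, and for $k_0=1$ it is because $F_i(0)=0$. For $k\in I$ we have $\wdt w_j(k)/c_k\le y_j(k_0)$ for all $j$, with equality for $j=i$. Therefore
\[
\frac{h(A\wdt w)_i(k)}{g(k)}\ge\frac{h(Aw)_i(k_0)}{g(k_0)}=\frac{F_i(k_0)-F_i(k_0-1)}{g(k_0)}\ge\vartheta\,\frac{g(k)-g(k-1)}{g(k)} .
\]
Multiplying by $g(k)$ and summing over $I$ gives
\begin{equation}\label{tele}
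h\sum_I(A\wdt w)_i\ge\vartheta\big(g(k_2-1)-g(k_1)\big)\ge F_i(k_2-1)-F_i(k_1)=h\sum_I(Aw)_i .
\end{equation}
Lemma \ref{lem:gap} with $\e=0$ shows that $w=\wdt w$.
\end{proof}

The next estimate is the key to the paper. It bounds the failure of log-convexity on the whole grid by a quantity at the first grid point.

\begin{prop}\label{prop:key}
Suppose that $\max_id_i^h\le B$. Let $\wdt w_i$ be the greatest log-convex minorant of $w_i$ on $\{1,\dots,N+1\}$. Then, for every $i$,
\[
h\sum_k\big(w_i(k)-\wdt w_i(k)\big)\le\frac{B\e^h}{r},\qquad\text{where }\ \e^h=\max_j\big((Aw)_j(1)\big)^- .
\]
Moreover, $(Aw)_j(1)\ge0$ whenever $\kappa_j=\infty$.
\end{prop}

\begin{proof}
Since $(c_k)$ is geometric, $\wdt w_i(k)\ge c_k$. Let $I=\{k_1+1,\dots,k_2-1\}$ be a gap of regime $i$. Then $w_i>c$ on $I$, so Proposition \ref{prop:bar} gives $w_i(k)>c_k$ for all $k<k_2$. In particular $k_2\le N$. On $[k_1,k_2]$, the minorant agrees with a geometric sequence $g$. Its ratio satisfies $s\le1$, and $g\le w_i$ everywhere, with equality at $k_1$ and $k_2$.

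It follows that \eqref{up} holds at $k_1$ and $k_2$, and \eqref{down} holds at $k_2-1$. The conclusion of \eqref{down} also holds at $k_1-1$, except possibly when $k_1=1$ and $\vartheta<0$. On $[k_1,k_2]$ consider
\[
G(k)=\frac{(A\wdt w)_i(k)}{g(k)}=r+q_i-\sum_{j\ne i}q_{ij}\frac{\wdt w_j(k)}{g(k)} .
\]
Each $\wdt w_j/g$ is log-convex and hence convex, so $G$ is concave. At both endpoints,
\[
G(k)\ge\frac{(Aw)_i(k)}{g(k)}=\frac{F_i(k)-F_i(k-1)}{hg(k)} .
\]
Outside the exceptional case, we get $hG\ge\vartheta(1-1/s)$ at both endpoints, and hence on $I$. Thus \eqref{tele} holds for this gap.

In the exceptional case, $hG(k_2)\ge\vartheta(1-1/s)\ge0$ and $G(1)\ge-\e^h/g(1)$. By concavity and $s\le1$, we have $(A\wdt w)_i\ge-\e^h$ on $I$. Also,
\[
h\sum_I(Aw)_i=F_i(k_2-1)-F_i(1)\le h\e^h .
\]
So this gap contributes at most $(k_2-1)h\e^h\le B\e^h$. Each regime has at most one exceptional gap, and Lemma \ref{lem:gap} gives the estimate.

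If $\kappa_j=\infty$, every maximizer in \eqref{phi} has $b_j>0$, so $\ph_j^h=\ph_j>0$. Then $h(Aw)_j(1)=F_j(1)>0$ by \eqref{dqvi} and \eqref{Hphi}.
\end{proof}

Define the discrete risk aversion
\[
R_i^h(k)=\frac{w_i(k)-w_i(k+1)}{hw_i(k+1)} .
\]
Below the barrier, the chain's optimal treaty is a maximizer in $\ph_i^h(R_i^h(k))$. If all $\kappa_j$ are infinite and $\max_jd_j^h\le B$, Proposition \ref{prop:key} shows that $R_i^h$ is nonincreasing already for fixed $h$.

\section{Convergence of Numerical Approximation}\label{sec:conv}

The discrete quantities now carry a superscript $h$ and are regarded as functions of $x=kh$.

\begin{thm}\label{thm:conv}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] Each $V_i$ is concave, belongs to $C[0,\infty)\cap C^2(0,\infty)$, and satisfies \eqref{qvi}. There are $d_i\in(0,\infty)$ such that $V_i'>c$ on $(0,d_i)$ and $V_i'=c$ on $[d_i,\infty)$. Moreover, $R_i\ge\lambda$ and $R_i(0+)=\kappa_i$, and $V_i'(0+)<\infty$ if and only if $\kappa_i<\infty$.
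\item[\rm(ii)] It is optimal in regime $i$ to pay out all surplus above $d_i$ and to use a Borel maximizer $u_i^*(x)$ of $\ph_i(R_i(x))$.
\item[\rm(iii)] Let $B\ge B_0>\max_id_i$, with $B_0$ fixed, and let $h\to0$. Then $(v^h,w^h,R^h)\to(V,V',R)$ locally uniformly on $(0,B_0)$, and $d_i^h\to d_i$. If $\kappa_i<\infty$, then $w_i^h(1)\to V_i'(0+)$. If the maximizer in \eqref{phi} is always unique, the chain's optimal treaties converge to $u_i^*$ locally uniformly on $(0,d_i)$.
\end{itemize}
\end{thm}

The proof occupies this section. Until Section \ref{sec:pol} we let $B\to\infty$ as $h\to0$. The letter $C$ denotes positive constants independent of $h$.

\subsection{Compactness and Regularity}

By Proposition \ref{prop:bar}, $w_i^h$ is nonincreasing. So the linear interpolation of $v_i^h$ is concave, and it lies between $0$ and $\bar V$. On each compact set $J\subset(0,\infty)$ we therefore have $|F_i^h|\le C$ and $1/C\le w_i^h\le C$. Also $R_i^h\ge\lambda_h$, with equality from $d_i^h$ on. Thus \eqref{dqvi} yields
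\begin{equation}\label{ident}
\ph_i^h(R_i^h(k))=\min\big\{F_i^h(k)/w_i^h(k+1),\ \ph_i^h(\lambda_h)\big\}.
\end{equation}

We claim that $R_i^h\le C$ on $J$. If $\ph_i(\infty)=-\infty$, this follows from \eqref{ident} and $\ph_i^h\le\ph_i$. Otherwise, with $p,p',R$ as in \eqref{Hphi}, we have
\begin{equation}\label{sand}
p'\big(\ph_i(R)+\delta_i\big)\le H_i(p,p')+\delta_ip\le p\big(\ph_i(Rp'/p)+\delta_i\big).
\end{equation}
For the first inequality, use a maximizer of $\ph_i(R)$; it has $b_i^-\le\delta_i$. For the second, use $b_i^+p'\le b_i^+p$.

Put $\Gamma(k)=F_i^h(k)+\delta_iw_i^h(k)$. Let $kh\in J$ and $0\le(l-k)h\le1$. The first inequality in \eqref{sand} and (A2) give $1/\Gamma(l)\le C(1+R_i^h(l))$, with $\Gamma(l)>0$. Since $w_i^h$ is nonincreasing, $\Gamma(l)\le\Gamma(k)+C(l-k)h$. Also $h\sum_lR_i^h(l)\le C$, by telescoping. Hence
\[
\int_0^1\frac{dt}{\Gamma(k)+Ct}\le\sum_l\frac{h}{\Gamma(l)}\le C .
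\]
So $\Gamma$ is bounded away from zero on $J$, uniformly in $h$. Below the barrier we have $F_i^h=H_i$, and the second inequality in \eqref{sand} then bounds $R_i^h$. This proves the claim.

Along a subsequence, $v^h$ therefore converges locally uniformly on $[0,\infty)$ to some $v$ with $v(0)=0$, and $w^h\to v'$ locally uniformly on $(0,\infty)$. The right side of \eqref{ident} converges locally uniformly. Since $\ph_i$ is strictly decreasing, so does $R_i^h$. Thus $v\in C^2(0,\infty)$, and $R_i^h\to R_i=-v_i''/v_i'$. Passing to the limit in \eqref{dqvi} shows that $v$ solves \eqref{qvi}. The functions $y_i=v_i'/c\ge1$ are nonincreasing, so $R_i\ge\lambda$.

\subsection{Barriers and Verification}

Put $F=Av$ and $d_i=\inf\{x>0:y_i(x)=1\}$. Then
\begin{equation}\label{regions}
F_i=v_i'\ph_i(R_i)\ \text{ on }(0,d_i),\qquad R_i=\lambda\ \text{ and }\ F_i\ge c\,\ph_i(\lambda)\ \text{ on }(d_i,\infty).
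\end{equation}
Since $F_i(0+)=0$ and $\ph_i(\lambda)>0$, we have $d_i>0$.

Suppose that some barrier is infinite. Then we can choose $i$ with $d_i=\infty$ and $y_i(\infty)=\max_jy_j(\infty)$. For large $x$, we get $F_i'=c\,(Ay)_i\ge rc/2$, while $F_i\le\ph_i(\lambda)y_ic\le Cc$. If $\lambda=0$, this is a contradiction. If $\lambda>0$, it forces $F_i<0$ for large $x$. Then $R_i>\kappa_i>\lambda$ for large $x$, so $y_i\to0$, again a contradiction. Hence all $d_i$ are finite.

As $x\to0$, we have $\ph_i(R_i)=F_i/v_i'\to0$, so $R_i(0+)=\kappa_i$. If $\kappa_i<\infty$, it follows that $v_i'(0+)<\infty$. Suppose that $\kappa_i=\infty$ and $v_i'(0+)<\infty$. Then $\ph_i(R_i)\le(r+q_i)v_i/v_i'\le Cx$ near $0$, and (A2) gives $1+R_i\ge1/(Cx)$. This contradicts the integrability of $R_i=-(\log v_i')'$.

We next identify $v$. For any strategy, let $\tau_\e$ be the first time at which $X\le\e$. Apply It\^o's formula to $e^{-rt}v_{\alpha(t)}(X(t))$ up to $T\wedge\tau_\e$. By \eqref{qvi}, we have $b_iv_i'+a_iv_i''\le(Av)_i$ for every treaty, and $v_i'\ge c$. Since $v\ge0$, the expected payoff up to $T\wedge\tau_\e$ is at most $v_i(x)$. Letting $T\to\infty$ and $\e\to0$ gives $V\le v$.

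For the strategy in (ii), the coefficients are bounded and Borel. By \eqref{nondeg}, the variance is bounded away from zero on compact subsets of $(0,d_i]$. Between jumps of $\alpha$, the equation reflected at $d_i$ therefore has a weak solution up to ruin. It is obtained from reflected Brownian motion by a change of scale and time \citep[Section 5.5]{KS}. We paste these solutions at the jumps of $\alpha$, paying out any excess over the new barrier. Both inequalities above are now equalities wherever they are used. The terminal term in It\^o's formula is at most $\bar V(\e)+e^{-rT}\bar V(\max_jd_j)$, which tends to zero. So $v=V$, and (i) and (ii) follow. Since the limit is identified, the whole family converges.

\subsection{Convergence of the Policies}\label{sec:pol}

We first show that $F_i>c\,\ph_i(\lambda)$ on $(d_i,\infty)$. The difference is nonnegative there and vanishes at $d_i$. Its derivative divided by $c$ equals
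\[
r+q_i+\lambda\ph_i(\lambda)-\sum_{j\ne i}q_{ij}y_j,
\]
which is nondecreasing. So the difference is nondecreasing. If it is not strictly positive, it vanishes on an open interval $I\subset(d_i,\infty)$.

In that case, let $\mathcal S$ be the set of regimes $j$ for which $y_j$ is constant on $I$ and $F_j=V_j'\ph_j(\lambda)$ on $I$. It contains $i$. Choose $j\in\mathcal S$ with the largest constant $\bar y$. Differentiating gives
\[
\sum_{l\ne j}q_{jl}y_l=\bar y\,\big(r+q_j+\lambda\ph_j(\lambda)\big)>q_j\bar y\qquad\text{on }I .
\]
Every $y_l$ is nonincreasing, so those with $q_{jl}>0$ are constant on $I$. One of them exceeds $\bar y\ge1$. By \eqref{regions} that regime belongs to $\mathcal S$, a contradiction.

Consequently, near any $x\neq d_i$ and for small $h$, one of the two entries in \eqref{dqvi} is strictly negative. It is the second if $x<d_i$ and the first if $x>d_i$. Hence $d_i^h\to d_i$.

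Now let $B\ge B_0$ be arbitrary. For small $h$, the solution with upper bound $\max\{B,h\lceil h^{-2}\rceil\}$ has its barriers below $B_0$. Its restriction thus solves the problem with upper bound $B$. By Lemma \ref{lem:exist}, all the convergence statements carry over.

If $\kappa_i<\infty$, then \eqref{ident} and $|F_i^h|\le C\bar V$ give $R_i^h\le\kappa_i+1$ on a fixed interval $(0,x_0]$, for small $h$. There $w_i^h(k)\le w_i^h(1)\le e^{(\kappa_i+1)kh}w_i^h(k)$. Therefore $w_i^h(1)\to V_i'(0+)$. The last assertion of (iii) follows from $R_i^h\to R_i$ and the compactness of $U_i$. \qed

\section{Shape of the Optimal Retention}\label{sec:shape}

On $(0,d_i]$ put $z_i=\ph_i(R_i)=(AV)_i/V_i'$. This function is continuously differentiable, and
\begin{equation}\label{z1}
z_i'=r+q_i-\sum_{j\ne i}q_{ij}\frac{V_j'}{V_i'}+R_iz_i .
\end{equation}
Both $\ph_i$ and its inverse are locally Lipschitz. So $R_i$ is locally Lipschitz, and $R_i'=-\mu_iz_i'$ a.e., where $\mu_i$ is positive, locally bounded and locally bounded away from zero. Differentiating \eqref{z1} gives
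\begin{equation}\label{z2}
z_i''=\xi_iz_i'+\sum_{j\ne i}q_{ij}\frac{V_j'}{V_i'}\,(R_j-R_i)\quad\text{a.e.},\qquad \xi_i=R_i-\mu_iz_i .
\end{equation}

\subsection{A Necessary and Sufficient Condition}

By \emph{suspension} we mean an additional action with $b=\sigma=0$. It freezes the surplus while discounting and regime switching continue.

\begin{thm}\label{thm:main}
Under {\rm(A1)} and {\rm(A2)}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Every $R_i$ is nonincreasing on $(0,\infty)$.
\item[\rm(b)] $(rI-Q)V(x)\ge0$ componentwise for all $x>0$.
\item[\rm(c)] For every $i$ with $\kappa_i<\infty$,
\[
(r+q_i)V_i'(0+)\ge\sum_{j:\,q_{ij}>0}q_{ij}V_j'(0+).
\]
\item[\rm(d)] Allowing suspension in every regime does not change $V$.
\end{itemize}
When they hold, $R_i$ decreases strictly from $\kappa_i$ to $\lambda$ on $(0,d_i]$, and the optimal retained variance is nondecreasing in the surplus.
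\end{thm}

\begin{proof}
If (a) holds, then $R_i\le R_i(0+)=\kappa_i$. So $(AV)_i\ge V_i'\ph_i(R_i)\ge0$, which is (b). Dividing (b) by $x$ and letting $x\to0$ gives (c).

Assume (c). Fix $B_0>\max_id_i$ and take $B=h\lceil B_0/h\rceil$. If $\kappa_i<\infty$ and $q_{ij}>0$, then (c) gives $V_j'(0+)<\infty$, so $\kappa_j<\infty$. By Theorem \ref{thm:conv}(iii), $(Aw^h)_i(1)$ then has a nonnegative limit. If $\kappa_i=\infty$, it is nonnegative by Proposition \ref{prop:key}. Thus $\e^h\to0$, and Proposition \ref{prop:key} shows that $\wdt w_i^h\to V_i'$ in $L^1_{\rm loc}(0,B_0)$. The $\wdt w_i^h$ are monotone and the limit is continuous, so the convergence is locally uniform. Hence $V_i'$ is log-convex, which is (a).

If (b) holds, the inequality $b_iV_i'+a_iV_i''\le(AV)_i$ remains valid for suspension. The upper bound in the verification argument then gives (d). Conversely, suppose that $(AV)_i(x)<0$. Suspending until the first switch and then acting optimally earns $\sum_{j\ne i}q_{ij}V_j(x)/(r+q_i)>V_i(x)$. So (d) implies (b).

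It remains to prove strict monotonicity. Suppose that (a) holds and that $R_i$ equals a constant $\bar R$ on an open interval $I\subset(0,d_i)$. Then $\bar R>\lambda$, since otherwise $V_i'/c$ could not fall to $1$. By \eqref{z1}, the sum $\sum_{j\ne i}q_{ij}V_j'/V_i'$ is constant on $I$. Its nonzero terms are log-convex on $I$, so each is both affine and log-convex, and hence constant. Thus $R_j=\bar R$ on $I$, and $I\subset(0,d_j)$, whenever $q_{ij}>0$.

By iteration, the same holds on the set $\mathcal C$ of regimes reachable from $i$. Up to $\min_{\mathcal C}d_j$, the functions $(\log V_j',z_j)_{j\in\mathcal C}$ solve a locally Lipschitz autonomous system, namely \eqref{z1} together with $(\log V_j')'=-\ph_j^{-1}(z_j)$. By uniqueness, the $R_j$ stay equal to $\bar R$ up to that point. But one of them equals $\lambda$ there.
\end{proof}

\begin{cor}\label{cor:std}
Consider the treaties of Example {\rm\ref{exm:std}}, with $\ph_i(\lambda)>0$. If {\rm(a)--(d)} hold, then $u_i^*$ is continuous on $(0,d_i]$. It increases strictly until it reaches $\bar u_i$ or the surplus reaches $d_i$, and it stays at $\bar u_i$ once it gets there. If $\gamma_i/\kappa_i\le\bar u_i$ for all $i$, then {\rm(a)--(d)} are also necessary for all $u_i^*$ to be nondecreasing.
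\end{cor}

\begin{proof}
The first part follows from \eqref{ustar}. If (b) fails at $(x,i)$, then $x<d_i$ and $R_i(x)>\kappa_i$. Hence $u_i^*(x)<\gamma_i/\kappa_i=u_i^*(0+)$.
\end{proof}

The proviso $\gamma_i/\kappa_i\le\bar u_i$ excludes prohibitively expensive reinsurance. For proportional treaties it means $\theta_i\le2\eta_i$. For uncapped excess-of-loss treaties with unbounded claims it always holds.

\subsection{The Role of the Adjustment Coefficients}

For irreducible $Q$, let $\Lambda(t)$ be the Perron eigenvalue of $Q-t\operatorname{diag}(\ph_j(t))$, and put
\[
\kappa_Q=\sup\{t>0:\Lambda(t)<0\}.
\]
This is the optimized adjustment coefficient of the modulated model; compare \citet{Asm}.

\begin{thm}\label{thm:kappa}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] We always have $R_i\le\max_j\kappa_j$. If $\kappa_1=\dots=\kappa_m$, then {\rm(a)--(d)} hold for every $Q$ and every $r>0$.
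\item[\rm(ii)] Suppose that $Q$ is irreducible and the $\kappa_j$ are not all equal. Then $\kappa_Q>\min_j\kappa_j$, and
\begin{equation}\label{rise}
\liminf_{r\to0}\ \sup_{x>0}R_i(x)\ge\kappa_Q\qquad\text{for every }i.
\end{equation}
Hence {\rm(a)--(d)} fail for all sufficiently small $r$. If in addition some $\kappa_j$ is infinite, they fail for every $r>0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) For the bound, we may assume that all $\kappa_j$ are finite. Suppose that $M=\sup_{j,x}R_j(x)>\max_j\kappa_j$. Then $M$ is attained at some $(x_0,i)$ with $0<x_0<d_i$. The function $\zeta=z_i-\ph_i(M)$ is nonnegative, and $\zeta(x_0)=\zeta'(x_0)=0$. On $[x_0,d_i]$ we have $R_j-R_i\le M-R_i\le C\zeta$. So \eqref{z2} gives $\zeta''-\xi_i\zeta'\le C\zeta$, and hence $\zeta'(x)\le C\int_{x_0}^x\zeta$. By Gronwall's inequality, $\zeta=0$ on $[x_0,d_i]$. This contradicts $R_i(d_i)=\lambda$.

If the $\kappa_j$ are equal, the bound gives $(AV)_i\ge V_i'\ph_i(R_i)\ge0$, which is (b).

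(ii) At $t=\min_j\kappa_j$, the numbers $\ph_j(t)$ are nonnegative and not all zero. So $\Lambda(t)<0$ by the Perron--Frobenius theorem, and $\kappa_Q>\min_j\kappa_j$ by continuity.

Suppose that \eqref{rise} fails for some $i$. Then there are $0<s<t$ with $\Lambda(t)<0$, and discount rates $r_n\to0$ for which $R_i\le s$. Let $\Phi^n=V/\max_jV_j(1)$ be the corresponding normalized value functions. They are concave, increasing, and bounded by $\max\{1,x\}$. We may assume that $\Phi^n\to\Phi$ locally uniformly on $(0,\infty)$.

Let $u_j$ be a maximizer of $\ph_j(t)$. Let $L$ be the generator of $(X,\alpha)$ under these treaties and without dividends. By \eqref{qvi}, $L\Phi^n\le r_n\Phi^n$. If $\chi>0$ is the Perron vector for $\Lambda(t)$, then $L(\chi e^{-tx})\le0$. By \eqref{nondeg}, $X$ leaves $(0,y)$ in finite time. By optional stopping, it leaves through $0$ with probability at most $Ce^{-tx}$, where $C$ is independent of $y$. Applying optional stopping to $e^{-r_n\cdot}\Phi^n(X,\alpha)$ and letting $n\to\infty$, we get
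\[
\Phi_j(x)\ge(1-Ce^{-tx})\min_l\Phi_l(y),\qquad y>x .
\]
So $\bar\Phi=\min_l\Phi_l(\infty)$ is finite, and $\Phi_j(x)\ge(1-Ce^{-tx})\bar\Phi$ for all $j$.

Let $j$ satisfy $\Phi_j(\infty)=\bar\Phi$. Integrate $(L\Phi^n)_j\le r_n\Phi_j^n$ over $[x,x+1]$, use concavity, and let $n\to\infty$. For $x>1$ this gives
\[
\int_x^{x+1}(Q\Phi)_j\le C\big(\Phi_j(x)-\Phi_j(x-1)\big).
\]
The right side tends to zero as $x\to\infty$. Hence $\Phi_l(\infty)=\bar\Phi$ whenever $q_{jl}>0$, and so for all $l$ by irreducibility. In particular $\bar\Phi\ge1$. Since $\Phi_i(x)\le x\Phi_i(1)$ for $x\ge1$, we have $\Phi_i(1)>0$. Finally, $R_i\le s$ gives
\[
e^{-sx}\Phi_i(1)\le\Phi_i(x+1)-\Phi_i(x)\le\bar\Phi-\Phi_i(x)\le C\bar\Phi e^{-tx}.
\]
This is false for large $x$, which proves \eqref{rise}. Since $R_i(0+)=\kappa_i$, every regime with $\kappa_i<\kappa_Q$ violates (a) for small $r$.

If some but not all of the $\kappa_j$ are infinite, irreducibility gives $i$ and $j$ with $q_{ij}>0$ and $\kappa_i<\infty=\kappa_j$. Then $V_i'(0+)<\infty=V_j'(0+)$, so (c) fails for every $r$.
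\end{proof}

\subsection{The Number of Reversals}

The two-regime case reduces to a cooperative tridiagonal system, in the spirit of \citet{Smillie}.

\begin{thm}\label{thm:two}
Assume {\rm(A1)} and {\rm(A2)}. Let $m=2$, $q_{12}q_{21}>0$ and $\kappa_1\le\kappa_2$. Then $R_2$ is nonincreasing. There is an $x_0\in[0,\min\{d_1,d_2\})$ such that $R_1$ is strictly increasing on $(0,x_0)$ and nonincreasing on $(x_0,\infty)$.
\end{thm}

\begin{proof}
Write $\{i,j\}=\{1,2\}$, and put $p_i=z_i'\exp(-\int_{d_i}^x\xi_i)$ on $(0,d_i]$. By \eqref{z2},
\[
p_i'=k_i(R_j-R_i),\qquad R_i'=-l_ip_i,
\]
where $k_i$ is positive and continuous, and $l_i$ is positive and locally bounded. Since $z_i\le\ph_i(\lambda)=z_i(d_i)$, we have $p_i(d_i)\ge0$.

Let $d=\min\{d_1,d_2\}$. If $d_i>d$, then $R_j=\lambda\le R_i$ on $[d,d_i]$. So $p_i'\le0$, and therefore $p_i\ge0$, on that interval. Thus both risk aversions are nonincreasing on $[d,\infty)$, and $p_1(d),p_2(d)\ge0$. If $p_1,p_2\ge0$ on $(0,d)$, take $x_0=0$.

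Otherwise, let $x_0=\sup\{x<d:\min\{p_1(x),p_2(x)\}<0\}$. Choose $i$ such that $p_i<0$ at points increasing to $x_0$. Then $p_i(x_0)=0$ and $p_j(x_0)\ge0$. The difference $D=R_j-R_i$ satisfies $D(x_0)\ge0$, since otherwise $p_i$ would be positive just to the left of $x_0$. In the reversed variable $s=x_0-x$,
\[
\frac{d}{ds}(-p_i)=k_iD,\qquad \frac{dD}{ds}=l_i(-p_i)+l_jp_j,\qquad \frac{dp_j}{ds}=k_jD .
\]
The coefficients and initial values are nonnegative. So all three functions are nonnegative and nondecreasing in $s$. By the choice of $i$, it follows that $p_i<0$ and $D>0$ on all of $(0,x_0)$.

Hence $R_i$ is strictly increasing on $(0,x_0)$ and $R_j$ is nonincreasing there. Letting $x\to0$ gives $\kappa_i<\kappa_j$, so $i=1$. Finally, $R_2(x_0)\ge R_1(x_0)>\kappa_1>\lambda$ shows that $x_0<d$.
\end{proof}

No such bound holds with more regimes. To see this, fix $r>0$, an irreducible generator $Q$, and a vector $s\in\mathbb R^m$. For large $n$, consider the model with generator $n^2Q$, $\lambda=0$, and
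\begin{equation}\label{layer}
b_i(u)=2u-\delta_i,\qquad a_i(u)=u^2,\qquad u\in[0,1],\qquad \delta_i=\tfrac12+s_i/\sqrt n .
\end{equation}
This is proportional reinsurance of exponential claims with mean one, with $\beta_i=1$, $\theta_i=2$ and $\eta_i=2-\delta_i$. The following proposition is proved in the appendix.

\begin{prop}\label{prop:layer}
In the model \eqref{layer}, $\sqrt n\,(u_i^*(y/n)-\frac12)\to S_i(y)$ as $n\to\infty$, uniformly for $y$ in bounded subsets of $(0,\infty)$. Here $S$ is the unique bounded solution of
\[
S''+4QS=0\quad\text{on }[0,\infty),\qquad S(0)=s .
\]
\end{prop}

\begin{thm}\label{thm:many}
Fix $r>0$. Among the models \eqref{layer}, the following occur.
\begin{itemize}
\item[\rm(i)] For every integer $k$, there is a model with three regimes in which each $u_i^*-\frac12$ changes sign at least $k$ times on $(0,d_i)$.
\item[\rm(ii)] For every $f\in C[0,1]$ and $\e>0$, there is a model in which, for some regime $i$,
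\[
\big|\sqrt n\,\big(u_i^*(y/n)-\tfrac12\big)-f(y)\big|<\e\qquad\text{for all }y\in(0,1].
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $q_{12}=q_{23}=q_{31}=1$, with the other switching rates equal to zero. Let $\omega=e^{2\pi\mathrm i/3}$. The vector $(\omega^j)_j$ is an eigenvector of $Q$ with eigenvalue $\omega-1$. For $s_j=\operatorname{Re}\omega^j$, the bounded solution is
\[
S_j(y)=\operatorname{Re}\big(\omega^je^{-\zeta y}\big),\qquad \zeta=2\sqrt{1-\omega}=2\cdot3^{1/4}e^{-\pi\mathrm i/12}.
\]
Each $S_j$ changes sign infinitely often. Apply Proposition \ref{prop:layer}.

(ii) Choose a polynomial $P$ of degree at most $p$, with $p\ge1$, such that $|P(e^{-y})-f(y)|<\e/2$ on $[0,1]$. Label the regimes $0,\dots,M$, where $M=p^2$. Take the Ehrenfest generator $q_{j,j+1}=(M-j)/8$, $q_{j,j-1}=j/8$. The eigenvalues of $4Q$ are $0,-1,\dots,-M$. Since $Q$ is tridiagonal and irreducible, the eigenvector $\chi^{(l)}$ for $-l$ can be normalized by $\chi_0^{(l)}=1$.

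If $P(t)=\sum_kP_kt^k$, put $S(y)=\sum_kP_k\chi^{(k^2)}e^{-ky}$. This is a bounded solution of $S''+4QS=0$ with $S_0(y)=P(e^{-y})$. Apply Proposition \ref{prop:layer} with $s=S(0)$.
\end{proof}

\section{Examples}\label{sec:exm}

Both examples use the data of \citet{JYZ}: two regimes with $q_{12}=q_{21}=0.5$, $\beta_1=1$, $\beta_2=10$, and $\eta_1=\eta_2=1$. All conclusions are exact consequences of the theorems.

\subsection{Cheap Reinsurance}

\begin{exm}
Let $\theta_i=\bar u_i=1$, and let the claims be exponential with mean one or uniform on $[0,1]$. For proportional reinsurance, $\gamma_i=1/2$ and $\gamma_i=3/2$, respectively. For excess-of-loss reinsurance, $\gamma_i=1$. Since $\kappa_1=\kappa_2=\infty$, the retention increases strictly from $0$ to its value $\min\{1,\gamma_i/\lambda\}$ at the barrier. It has a plateau at $1$ below the barrier if and only if $\gamma_i>\lambda$.

For $\lambda=0$, all four cases have a plateau, as \citet{JYZ} observed. For $\lambda=1$ they reported none. This agrees with the theory except for proportional reinsurance of uniform claims, where a plateau occupies the range $1\le R_i\le3/2$. The fall of the retention to zero that they describe does not occur below the barrier. Above the barrier, no treaty is ever applied.
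\end{exm}

\subsection{Reinsurance with a Switching Price}

\begin{exm}
Take proportional reinsurance of exponential claims with $\lambda=0$. Keep $\theta_2=1$, but raise the reinsurer's loading in regime $1$ to $\theta_1=2$. For $t\ge1$ we have $t\ph_1(t)=1-t$ and $t\ph_2(t)=5/2$. Thus $\kappa_1=1$, $\kappa_2=\infty$, and $u_1^*=\min\{1,1/R_1\}$. If regime $1$ lasted forever, Theorem \ref{thm:kappa}(i) would give $R_1\le1$, and no reinsurance would ever be bought.

With switching, Theorems \ref{thm:kappa} and \ref{thm:two} show that $u_1^*$ is U-shaped for every $r>0$. It starts at $1$ at the brink of ruin, decreases strictly on an interval $(0,x_0)$, and returns to $1$ before the barrier. For $t\ge1$, the condition $\Lambda(t)<0$ reads $3(3/2-t)>1/4$, so $\kappa_Q=17/12$. By \eqref{rise},
\[
\limsup_{r\to0}\ \min_xu_1^*(x)\le 12/17 .
\]
So for small $r$, an insurer that cedes nothing at the brink of ruin cedes more than $29\%$ of each claim at some higher level of surplus.
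\end{exm}

\section{Further Remark}\label{sec:rmk}

The mechanism behind these results is visible in \eqref{z2}. Ruin fixes the risk aversion of regime $i$ at $\kappa_i$, and switching pulls the risk aversions of different regimes toward each other. A regime with a small $\kappa_i$ can therefore become more risk averse as the surplus leaves zero. Theorem \ref{thm:main} shows that the coupling creates no reversal anywhere unless it creates one at the ruin boundary.

The scope of the results should be kept in mind. We have not treated the full formulation of \citet{JYZ}, which allows surplus-dependent coefficients and switching rates, running rewards, and general marginal yields. Regimes that violate (A1) are also excluded. The reversal in Theorem \ref{thm:kappa} has a size bounded away from zero as $r\to0$. By contrast, the shapes in Theorem \ref{thm:many} have small amplitude and lie close to ruin. We do not know how large repeated reversals can be.

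\appendix
\section{Appendix: Proof of Proposition \ref{prop:layer}}

Take $n$ so large that $\delta_i\in[1/3,2/3]$. Constants below do not depend on $n$. We have $\ph_i=\psi-\delta_i$, where $\psi(R)=2-R$ for $R\le1$ and $\psi(R)=1/R$ for $R\ge1$. Thus $\kappa_i=1/\delta_i$, and Theorem \ref{thm:kappa}(i) gives $0\le R_i\le\max_j1/\delta_j\le3$.

Put $T_i=\psi(R_i)=z_i+\delta_i$. Then $\min_j\delta_j\le T_i\le2$ and $T_i(0+)=\delta_i$, and $u_i^*=T_i$ wherever $T_i\le1$. Since $\psi$ is continuously differentiable with $\psi'<0$, equation \eqref{z1} shows that $T_i\in C^2(0,d_i)$. So \eqref{z2} holds pointwise, with $q_{ij}$ replaced by $n^2q_{ij}$ and with $|\xi_i|\le L$ for a constant $L$.

First, the barriers are bounded below. Let $V^0$ be the value function of the one-regime problem with $b=a=1$ and no reinsurance. Taking $u=1$ and paying out the excess drift shows that $V_i\ge V^0$. Hence
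\[
3d_i\ge\int_0^{d_i}R_i=\log V_i'(0+)\ge\log(V^0)'(0+)=:3d_0 ,
\]
and $d_0>0$ by Theorem \ref{thm:conv}(i).

Next, let $\bar T(x)=\max_j\delta_j+M(1-e^{-(L+1)x})$, where $M=2/(1-e^{-(L+1)d_0})$. Suppose that $T_i(x)-\bar T(x)$ has a positive maximum over $i\in\M$ and $x\in[0,d_0]$. It is attained at an interior point. There $T_j\le T_i$, and so $R_j\ge R_i$, for all $j$. Then \eqref{z2} gives
\[
0\le T_i''-\xi_iT_i'\le\bar T''+L\bar T'<0,
\]
which is impossible. Thus $S_i^n(y)=\sqrt n\,(T_i(y/n)-\frac12)$ satisfies
\begin{equation}\label{Sbound}
|S_i^n(y)|\le\max_j|s_j|+Cy/\sqrt n\qquad\text{for }0\le y\le nd_0 .
\end{equation}

We now compare the slopes in different regimes. Let $P=\max_jV_j'(0+)$. Below the barriers, $n^2(QV)_i=rV_i-z_iV_i'$. So $|QV(1/n)|\le CP/n^2$. Since $0\le R_i\le3$, we have $nV_i(1/n)=V_i'(0+)(1+O(1/n))$. Therefore $|QV'(0+)|\le CP/n$. The kernel of $Q$ consists of the constant vectors, so $V_i'(0+)/P\to1$ for all $i$. It follows that $V_j'(y/n)/V_i'(y/n)\to1$ uniformly for bounded $y$.

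For bounded $y$ and large $n$, \eqref{Sbound} gives $T_i(y/n)<1$. So $R_i=1/T_i$ and $u_i^*=T_i$ at these points, and \eqref{z2} becomes
\[
(S_i^n)''-\frac{\xi_i}{n}(S_i^n)'+\sum_{j\ne i}q_{ij}\frac{V_j'}{V_i'T_iT_j}\,(S_j^n-S_i^n)=0,\qquad S^n(0)=s .
\]
The factor $V_j'/(V_i'T_iT_j)$ tends to $4$ locally uniformly. By \eqref{Sbound} and this equation, the first two derivatives of $S^n$ are bounded on bounded intervals. Hence every subsequence has a further subsequence that converges locally uniformly on $[0,\infty)$. The limit is a bounded solution of $S''+4QS=0$ with $S(0)=s$.

Finally, let $D$ be the difference of two such solutions, and let $\alpha$ have generator $Q$. Then $D_{\alpha(4t)}(y+\sqrt2\,W(t))$ is a bounded martingale until the argument reaches $0$, where $D$ vanishes. So $D=0$, and the whole sequence converges. \qed

\end{document}
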